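# Random Linear Network Coding on the Complete Graph: A larger field, a weaker cipher?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random linear network coding with uniform coefficients on the complete directed acyclic graph with $n+1$ nodes and links of capacity $c$. Each relay follows the protocol but tries, on its own, to decode. Delivery is *secure* if the sink decodes the message and no relay decodes any source symbol. We determine the probability of secure delivery up to $o(1)$ as $n\to\infty$, uniformly in $c$, the field size $q$ and the message length. Even at the best message length, this probability is not monotone in $q$. For $c=2$ it tends to $1$ when $\sqrt n\ll q\ll n$ and when $q\gg n$, but to about $0.68$ when $q\sim n$. For $c=1$ it tends to $1$ exactly when $q/n\to\infty$, and for fixed $q$ exactly when $c-\log_q(n\ln n)\to\infty$. The main step is to show that the rank deficiencies at the last nodes are asymptotically independent approximate counters.

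## I. Introduction

In random linear network coding (RLNC) [2], a relay sees only random mixtures of the source symbols. A relay with too few mixtures may be unable to isolate any symbol, so the code offers some confidentiality without a key. Lima, Médard and Barros [1] proposed this "free cipher" against nodes that are nice but curious. They concluded that the complete directed acyclic graph is secured by transmitting at capacity. In their analysis the field size and the message length both tend to infinity, with no relation imposed between them.

Earlier work treats the ingredients of this problem separately. Cai and Yeung [3] and Bhattad and Narayanan [4] study perfect and weak secrecy against wiretappers. The probability that a sink fails to decode is bounded in [2], [5], [6]. Gadouleau and Goupil [7] and Claridge and Chatzigeorgiou [8] compute how many symbols a single receiver of known rank can isolate. None of these works gives the joint law of the ranks at different nodes, on which security depends.

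The closest mathematical results concern random matrices over a fixed finite field. A logarithmic corank with bounded fluctuations was found by Van Peski [9] for uniform triangular matrices and by Nguyen and Van Peski [10] for matrix products. Mészáros extended this to block triangular matrices with large blocks [11] and to triangular matrices with i.i.d. entries [12]. The same fluctuation law appears below. However, our transfer matrices have dependent entries and blocks of any size, and we need several nodes at once, uniformly in the field size.

We ask which field sizes make the cipher work, and in particular whether a larger field always helps. It does not.

**Example 1.** Take the complete directed acyclic graph on $n+1$ nodes, with links of capacity $c$. For each $q$, choose the message length that makes secure delivery most likely. By Theorem 3, the resulting probability has the following limits.

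| $q\sim$ | $n^{1/3}$ | $n^{2/5}$ | $n^{1/2}$ | $n^{3/4}$ | $n$ | $n^{2}$ |
|---|---|---|---|---|---|---|
| $c=1$ | 0 | 0 | 0.066 | 0 | 0.282 | 1 |
| $c=2$ | 0.031 | 0 | 0.251 | **1** | **0.682** | **1** |

Informally, the dip for $c=2$ arises as follows. When $q\sim n^{3/4}$, each of the last nodes almost always receives one dimension less than its max-flow. The source can allow for this loss, and the last relay stays two dimensions short of the message. When $q\sim n$, the loss occurs with a constant probability, independently at each node. The source must then risk either a failure at the sink or a relay that is only one dimension short. Such a relay decodes about $2n/q$ symbols.

This paper makes three contributions.

- *Joint Rank Law:* We find the law of the rank at a node conditionally on everything upstream, with an error that is uniform in all other parameters (Theorem 1).
- *Probability of Secure Delivery:* We give one asymptotic formula for all field sizes, link capacities and message lengths (Theorem 2).
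- *Field Sizes That Work:* We optimize the message length for each fixed capacity (Theorem 3). We also characterize the sequences of fields and capacities for which delivery can be secure with probability tending to one (Theorem 4).

Section II fixes the model, Section III treats ranks, and Section IV treats security. Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Setup

The network has nodes $0,1,\dots,n$, with $c\ge1$ parallel edges from $i$ to $j$ whenever $i<j$. Node $0$ is the source, node $n$ is the sink, and the others are relays. Node $j$ has in-degree and max-flow $cj$. The case $c=1$ is the graph of [1].

The source holds a message in $\mathbb F_q^K$, where $K\ge1$. Each edge carries a linear combination of the symbols entering the node it leaves, or of the message symbols if it leaves the source. All coefficients are independent and uniform on $\mathbb F_q$. Let $\mathcal F_j$ be generated by the coefficients of the edges ending at nodes $1,\dots,j$.

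The *partial transfer matrix* of node $j$ maps the message to the $cj$ symbols that the node receives, and it is known to the node. Let $N_j\subseteq\mathbb F_q^K$ be its null space, and put
$$Y_j=\dim N_j,\qquad l_j=\#\{\text{coordinates that vanish identically on }N_j\}.$$
Node $j$ has rank $K-Y_j$ and can decode exactly $l_j$ source symbols. These are the two quantities in the algebraic security criterion of [1].

**Definition 1.** The event of *secure delivery* is
$$S=\{Y_n=0,\ l_1=\dots=l_{n-1}=0\},$$
and $P^*=P^*(n,q,c)=\max_K P(S)$. We also consider the larger event that only the sink decodes the whole message,
$$S'=\{Y_n=0,\ Y_1>0,\dots,Y_{n-1}>0\}.$$

For a uniform message, $l_j=0$ says that each single source symbol is independent of what relay $j$ sees. This is weak security in the sense of [4].

Throughout,
$$d=cn-K,\qquad \lambda=\frac{n\,q^{-d}}{q-1},\qquad \tau=q^{-c}.$$
Constants in $O(\cdot)$ are absolute, and distances between laws are total variation distances. We use one standard union bound repeatedly:
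$$P\big(\text{a uniform }a\times b\text{ matrix has rank}<\min(a,b)\big)\le q^{-|a-b|}.\tag{1}$$

## III. Ranks of the Partial Transfer Matrices

### A. The approximate counter

**Definition 2.** The *counter* $X(t)$, $t\ge0$, is the Markov chain that starts at $0$ and jumps from $k$ to $k+1$ at rate $q^{-k}$. We write $\mu_t$ for the law of $X(t)$.

This is the continuous-time form of Morris's approximate counter [13], analysed by Flajolet [14]. Let $\Theta$ be the Markov kernel that keeps $k$ with probability $q^{-k}$ and otherwise moves to $k-1$. It describes how the dimension of a subspace changes when one uniform linear equation is imposed.

**Lemma 1.** *The counter has the following properties.*

(a) $\mu_t(0)=e^{-t}$, $\ Eq^{X(t)}=1+(q-1)t$, *and* $Eq^{-X(t)}=O(1/t)$.

(b) $P(X(s)\ne X(t))=O(\ln(t/s))$ *for* $0<s\le t$. *For any random time* $T\ge0$, *which may depend on* $X$,
$$P(X(T)\ne X(t))=O\big(\sqrt{E|T/t-1|}\big).$$

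(c) $\mu_t\Theta=\mu_{t/q}$.

(d) *For each integer* $r\ge0$, *the law of* $r+X(t)$ *is within* $O(((q-1)t)^{-1/2})$ *of* $\mu_{tq^r}$.

(e) *Let* $r\ge0$ *be an integer and* $q^{-1/2}\le\theta\le q^{1/2}$. *The law of* $X(\theta q^{r+1}/(q-1))$ *is within* $O(q^{-1/2})$ *of the law with mass* $e^{-\theta}$ *at* $r$ *and the remaining mass at* $r+1$.

### B. Rank characterization

Fix a node $j\ge2$ and put $m=j-1$. We first set aside the mixing at the source, and regard the symbols $x_i\in\mathbb F_q^c$ that it sends to node $i$ as free inputs.

**Lemma 2.** *Consider relays* $1,\dots,r$ *and two later nodes. Let* $\gamma_r$ *be the expected number of inputs* $(x_1,\dots,x_r)$ *for which every edge from these relays to the two nodes carries zero. Then*
$$0\le\frac1{1-\tau}-\gamma_r\le2(r+1)\tau^{r+1}.$$
*In particular,* $\gamma_r\le2$.

Let $y_i\in\mathbb F_q^c$ be the symbols sent from relay $i$ to node $j$, and define
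$$Q_i=\{(x_1,\dots,x_i):y_1=\dots=y_i=0\},\qquad D_i=\dim Q_i.$$
The map from the free inputs to the symbols received at $j$ has rank $cj-D_m$. Let $\omega$ denote the coefficients of the edges between relays $1,\dots,m$.

**Lemma 3.** *We have* $Eq^{D_m}\le m+1$ *and* $Eq^{-D_m-1}=O(m^{-1/10})$. *The expected distance between the conditional law of* $D_m$ *given* $\omega$ *and* $\mu_{m/(q-1)}$ *is* $O(m^{-1/20})$.

The proof shows that $D_i$ follows a counter driven by a random clock, and Lemma 2 gives the mean speed of that clock. We now restore the mixing at the source.

**Theorem 1.** *Let* $\lambda_j=jq^{K-cj}/(q-1)$. *For all* $q,c,K$, *all* $j\ge2$ *and every* $g:\{0,1,\dots\}\to[0,1]$,
$$E\,\big|\,E[g(Y_j)\mid\mathcal F_{j-1}]-Eg(X(\lambda_j))\,\big|=O(j^{-1/40}).$$

*Proof.* We show that $E[g(Y_j)\mid\mathcal F_{j-1}]$ has the stated mean up to $O(j^{-1/20})$ and has variance $O(j^{-1/20})$.

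*The mean.* The source applies an independent uniform matrix $A$ to the message. Given $D_m$, therefore, $Y_j$ is distributed as the nullity of a uniform $(cj-D_m)\times K$ matrix. Write $\nu_K$ for the law of $Y_j$.

If $K<j/2$, then $P(Y_j>0)\le Eq^{K-cj+D_m}\le j2^{-j/2}$. Also $\lambda_j\le j2^{-j/2}$, so both laws are concentrated at $0$ to the required accuracy.

Let $K\ge j/2$, and put $K'=K+cj+j$. By (1), $\nu_{K'}$ is within $q^{-j}$ of the law of $K'-cj+D_m$. By Lemma 3 and Lemma 1(b),(d), it is thus within $O(j^{-1/20})$ of $\mu_{\lambda_jq^{K'-K}}$.

Now append $K'-K$ uniform rows to the matrix with $K'$ columns. The nullity then has law $\nu_{K'}\Theta^{K'-K}$. Except with probability $q^{-K}$, the new rows alone cut out a space of dimension $K$, on which the old rows are uniform. Hence $\nu_{K'}\Theta^{K'-K}$ is within $q^{-K}$ of $\nu_K$. By Lemma 1(c), $\nu_K$ is within $O(j^{-1/20})$ of $\mu_{\lambda_j}$.

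*The variance.* Add a twin of node $j$, which receives $c$ edges with fresh coefficients from each of the nodes $0,\dots,m$. Write $Y=Y_j$ and $D=D_m$, and mark the twin's quantities by primes. Given $\mathcal F_{j-1}$, the variables $Y$ and $Y'$ are i.i.d. The variance we need is therefore $\operatorname{Cov}(g(Y),g(Y'))$.

Let $R$ and $R'$ be the spaces of linear forms in the $c(j+1)$ free inputs that the two nodes receive. Put $J=\dim(Q_m\cap Q'_m)$. Then $\dim R'=cj-D'$ and $\dim(R+R')=c(j+1)-J$. So $R_0=R\cap R'$ has codimension
$$\Delta=c+D'-J$$
in $R$.

Condition on all coefficients except $A$, and view $A$ as a uniform linear map from $R+R'$ to the forms on $\mathbb F_q^K$. Given also its restriction to $R_0$, the variables $Y$ and $Y'$ are independent. Their laws then depend on that restriction only through $\dim A(R_0)$.

At least one of $\dim R$ and $\dim R_0$ differs from $K$ by $\Delta/2$ or more. By (1), either $Y$ or $\dim A(R_0)$ is thus constant outside an event of probability at most $q^{-\Delta/2}$. In both cases the covariance over $A$ is at most $q^{-\Delta/2}$. By Cauchy–Schwarz and Lemmas 2 and 3,
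$$Eq^{-\Delta/2}\le(Eq^J)^{1/2}(Eq^{-D'-1})^{1/2}=O(m^{-1/20}).$$

The means over $A$ are $\bar g(D)$ and $\bar g(D')$, for one function $\bar g$ with values in $[0,1]$. Since $D$ and $D'$ are i.i.d. given $\omega$, Lemma 3 gives
$$\operatorname{Cov}(\bar g(D),\bar g(D'))=\operatorname{Var}E[\bar g(D)\mid\omega]=O(m^{-1/20}).$$
The law of total covariance completes the proof. ∎

**Corollary 1.** *For* $n\ge4$, $0\le r\le\sqrt n$ *and functions* $g_0,\dots,g_r$ *with values in* $[0,1]$,
$$E\prod_{i=0}^rg_i(Y_{n-i})=\prod_{i=0}^rEg_i(X(\lambda q^{ci}))+O\big((r+1)n^{-1/40}\big).$$
*In particular, the sink decodes with probability* $e^{-\lambda}+O(n^{-1/40})$.

*Proof.* Apply Theorem 1 at $j=n,n-1,\dots,n-r$ in turn. Then use $\lambda_{n-i}=(1-i/n)\lambda q^{ci}$ and Lemma 1(b). ∎

## IV. Secure Delivery on the Complete Graph

We first pass from ranks to decodable symbols. For one node this is a known calculation [7], [8], but we need it for two. Let $\mathcal O$ be the orbit of $(N_1,\dots,N_n)$ under $GL_K(\mathbb F_q)$. It determines every $Y_j$.

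**Lemma 4.** *For any nodes* $j,j'\ge1$, *possibly equal:*

(a) $P(l_j>0\mid\mathcal O)\le Kq^{-Y_j}$.

(b) $P(l_j=l_{j'}=0\mid\mathcal O)=\exp\big(-K(q^{-Y_j}+q^{-Y_{j'}}-q^{-\dim(N_j+N_{j'})})\big)+O(1/K)$.

For $i\ge1$, define
$$\sigma_i=E\exp\big(-cn\,q^{-X(\lambda q^{ci})}\big).$$

**Theorem 2.** *As* $n\to\infty$, *uniformly in* $q$, $c$ *and* $K$,
$$P(S)=e^{-\lambda}\prod_{i\ge1}\sigma_i+o(1),\qquad P(S')=e^{-\lambda}\prod_{i\ge1}\big(1-e^{-\lambda q^{ci}}\big)+o(1).$$
*The first product may be replaced by* $\sigma_1$ *if* $c\ge2$, *and by* $\sigma_1\sigma_2$ *if* $c=1$.

*Proof.* Put $h=\lceil2\log_2n\rceil$. If $d<0$, the sink cannot decode and $\lambda\ge n$. If $d\ge c+h$, then $\lambda q^c\le1/n$, so $\sigma_1$, $1-e^{-\lambda q^c}$ and $P(Y_{n-1}>0)$ are all $o(1)$. In both cases each side of each formula is $o(1)$. We may therefore assume $0\le d<c+h$, which gives $K=cn(1-O(h/n))$.

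*Early relays.* For $i>2h$, counting incoming edges gives
$$Y_{n-i}\ge ci-d>c(i-1)-h>0.$$
None of these relays decodes the whole message. Moreover $\lambda q^{ci}\ge n2^{i-1-h}$ for these $i$, so their factors in the second product multiply to $1-o(1)$. The formula for $P(S')$ now follows from Corollary 1 with $r=2h$.

By Lemma 4(a), the probability that any of these relays decodes a symbol is at most
$$\sum_{i>2h}cn\,2^{h-c(i-1)}\le2/n.$$

*Late relays.* For $0\le\varepsilon\le1/2$ we have
$$\sup_{x\ge0}|e^{-(1-\varepsilon)x}-e^{-x}|=O(\varepsilon).\tag{2}$$
This lets us replace $K$ by $cn$ in Lemma 4(b). With Corollary 1, it yields
$$P(Y_n=0,\ l_{n-1}=0)=e^{-\lambda}\sigma_1+o(1),\tag{3}$$
$$P(l_{n-i}>0)=1-\sigma_i+O(n^{-1/40})\qquad(1\le i\le2h).\tag{4}$$

It suffices to show that every sequence of parameters has a subsequence along which the claim holds. If $e^{-\lambda}\sigma_1\to0$, the claim follows from (3). So suppose that $e^{-\lambda}\sigma_1\ge\delta>0$.

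From $e^{-x}\le1/x$ and Lemma 1(a) we get $\delta cn\le1+(q-1)\lambda q^c$. For large $n$, therefore,
$$\lambda\le\ln(1/\delta),\qquad cn\le(2/\delta)\lambda q^{c+1}.\tag{5}$$
In particular $q^c\to\infty$. Lemma 1(a) also gives
$$1-\sigma_i=O\big(cn/(\lambda q^{ci})\big),\tag{6}$$
which is $O(q^{1+c-ci}/\delta)$ by (5). Hence $\sum_{i\ge3}(1-\sigma_i)\to0$. If $c\ge2$, then also $1-\sigma_2\to0$, and (3) and (4) finish the proof.

*The case $c=1$.* Here $q\to\infty$, and only relays $n-1$ and $n-2$ remain. The source sends relay $n-1$ a uniform linear form that is independent of $N_{n-2}$. Thus $P(N_{n-1}=N_{n-2}\ne0)\le1/q$.

If $N_{n-1}\ne N_{n-2}$, their sum has dimension greater than $\min(Y_{n-1},Y_{n-2})$. The subtracted term in Lemma 4(b) is then at most $1/q$ times the sum of the other two. By (2),
$$P(l_{n-1}=l_{n-2}=0\mid\mathcal O)=\exp(-nq^{-Y_{n-1}})\exp(-nq^{-Y_{n-2}})+o(1).$$
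This also holds when both spaces are zero. Corollary 1 with $r=2$ now gives $P(S)=e^{-\lambda}\sigma_1\sigma_2+o(1)$. ∎

Over $\mathbb F_2$ with $c=1$, for instance, $P(S')\le e^{-\lambda}(1-e^{-2\lambda})+o(1)<0.39$ for large $n$ and every $K$. So even the whole message cannot be both delivered and withheld with high probability.

We next optimize the message length. Let $k\ge0$ be an integer nearest to $\log_qn$, and put
$$\theta=n/q^k,\qquad p=e^{-\theta},\qquad u_r=e^{-cn/q^r},\qquad v_r=pu_r+(1-p)u_{r+1}.$$

**Lemma 5.** *As* $n,q\to\infty$, *uniformly in* $c$,
$$P^*=\begin{cases}\max\{pv_c,\ v_{c-1}\}+o(1),&c\ge2,\\ \max\{pv_1v_2,\ v_0v_1\}+o(1),&c=1.\end{cases}$$
*The two entries of each maximum correspond to* $K=cn-k+1$ *and* $K=cn-k$.

**Theorem 3.** *Fix* $c$. *Put* $p_r=e^{-n/q^r}$ *and* $f(x)=1-x+x^{c+1}$. *As* $n\to\infty$, *uniformly in* $q$,
$$P^*=p_1f(p_1)+p_2^2(1-p_2)f(p_2)+o(1)\qquad\text{if }c=1,$$
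$$P^*=p_cf(p_c)\max\{p_{c-1},f(p_{c-1})\}+p_{c+1}^{\,c+1}(1-p_{c+1})+o(1)\qquad\text{if }c\ge2.$$

*Proof.* Passing to subsequences, we may assume that $q$ is constant or tends to infinity. If $q$ is constant, (5) fails for every $\delta>0$ once $n$ is large. Hence $P^*\to0$, and the right sides also tend to $0$.

Let $q\to\infty$. Since $q^{-1/2}\le\theta\le q^{1/2}$, both $u_r$ and $p_r$ are $o(1)$ for $r<k$ and $1-o(1)$ for $r>k$. Also $p_k=p$ and $u_k=p^c$. Up to $o(1)$, therefore,
$$v_r=0\ \ (r\le k-2),\qquad v_{k-1}=(1-p)p^c,\qquad v_k=f(p),\qquad v_r=1\ \ (r>k).$$
Substitute these values into Lemma 5, using $pf(p)\ge(1-p)p^c$ and noting that $p=e^{-n}$ if $k=0$. Up to $o(1)$, this gives the following values of $P^*$.

| | $k\le c-2$ | $k=c-1$ | $k=c$ | $k=c+1$ | $k\ge c+2$ |
|---|---|---|---|---|---|
| $c\ge2$ | $1$ | $\max\{p,f(p)\}$ | $pf(p)$ | $p^{c+1}(1-p)$ | $0$ |
| $c=1$ | does not occur | $1$ | $pf(p)$ | $p^2(1-p)f(p)$ | $0$ |

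Since $f(0)=f(1)=1$, each entry agrees with the stated formula. ∎

Monotonicity in $q$ thus fails in two ways.

First, for every fixed $c$ there is an isolated window $q\asymp n^{1/(c+1)}$ in which $P^*$ is bounded away from $0$. Yet $P^*\to0$ for the larger fields with $n^{1/(c+1)}\ll q\ll n^{1/c}$.

Second, for fixed $c\ge2$ we have $P^*\to1$ exactly when
$$q^c/n\to\infty\quad\text{and}\quad|\ln(q^{c-1}/n)|\to\infty.$$
So the range of good fields has a gap at $q\asymp n^{1/(c-1)}$. For $c=2$, the lowest limit in this gap is $1-2/(3\sqrt3)\approx0.615$, reached at $q\sim2n/\ln3$.

Finally, we let the capacity vary as well.

**Theorem 4.** *Let* $q=q(n)$ *and* $c=c(n)$ *be arbitrary. Then* $P^*\to1$ *if and only if*
$$\frac{cn}{q^c}\to0\qquad\text{and}\qquad\min\Big\{\frac{cn}{q^{c-1}},\ \theta,\ \frac1\theta\Big\}\to0.$$
*For* $c=1$ *this means* $q/n\to\infty$. *For fixed* $q$ *it means* $c-\log_q(n\ln n)\to\infty$.

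*Proof.* It is enough to prove the equivalence along subsequences on which $q$ is constant or tends to infinity, and on which $p$, $u_{c-1}$ and $u_c$ converge.

Suppose that $q$ is constant. The conditions then reduce to $\varepsilon:=cn/q^c\to0$. If $P(S)\to1$, Theorem 2 gives $\lambda\to0$, and (5) gives $\varepsilon\to0$.

Conversely, if $\varepsilon\to0$, choose the integer $K$ for which $\sqrt\varepsilon\le\lambda<q\sqrt\varepsilon$. It is positive, because $K\le0$ would give $\lambda\le\varepsilon$. The bound (6) holds for all parameters, so $\sum_{i\ge1}(1-\sigma_i)=O(\sqrt\varepsilon)$. Hence $P(S)\to1$.

Suppose that $q\to\infty$, and note that $u_r$ increases with $r$. We have $pv_c\to1$ exactly when $p\to1$ and $u_c\to1$. We have $v_{c-1}\to1$ exactly when $u_c\to1$ and $p(1-u_{c-1})\to0$. For $c=1$, the extra factors in Lemma 5 lie between $u_c$ and $1$, so they change neither condition.

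Thus $P^*\to1$ exactly when $u_c\to1$ and one of $p\to1$, $p\to0$, $u_{c-1}\to1$ holds. These are the stated conditions.

For $c=1$, the condition $n/q\to0$ forces $\theta\in\{n,n/q\}$, so it implies the second condition. For fixed $q$, write $c=\log_q(n\ln n)+a$, so that $\varepsilon=q^{-a}c/\ln n$. If $a\to\infty$, then $\varepsilon\to0$. If $\varepsilon\to0$, then eventually $c\ge\log_qn$, and so $a\to\infty$. ∎

## V. Conclusions

On the unit-capacity complete graph, RLNC delivers securely with high probability only if the field is much larger than the network. Smaller fields suffice when the links are wider. The outcome then depends on how predictable the rank loss is, and it is least predictable when $n$ is comparable to a power of $q$. This is why enlarging the field can lower the probability of secure delivery.

The results are asymptotic, and the error exponent $1/40$ has not been optimized. They concern the decoding of individual symbols by individual relays on one family of graphs. Colluding relays and other topologies are left open.

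## Appendix

### Proof of Lemma 1

The counter reaches $k$ at time $T_k=\sum_{i<k}q^i\xi_i$, where the $\xi_i$ are independent standard exponentials. Thus $ET_k=(q^k-1)/(q-1)$.

(a) The first identity is immediate, and the second follows from $\frac{d}{dt}Eq^{X(t)}=q-1$. Put $a_k=tq^{-k}$. Markov's inequality for $\exp(T_{k+1}/(2q^k))$ gives
$$P(X(t)\le k)\le e^{-a_k/2}\prod_{i\ge0}(1-q^{-i}/2)^{-1}\le4e^{-a_k/2}.$$
Hence $tEq^{-X(t)}\le4\sum_ka_ke^{-a_k/2}$. This is $O(1)$, since each interval $[2^i,2^{i+1})$ contains at most one $a_k$.

(b) The expected number of jumps in $(s,t]$ is $\int_s^tEq^{-X(u)}du=O(\ln(t/s))$. For the second claim, let $\eta^2=E|T/t-1|$, and assume $0<\eta\le1/2$, as the other cases are trivial. Then $P(|T/t-1|>\eta)\le\eta$, and a jump in $[(1-\eta)t,(1+\eta)t]$ has probability $O(\eta)$.

(c) Write $\nabla g(k)=g(k+1)-g(k)$. The generator is the bounded operator $Gg(k)=q^{-k}\nabla g(k)$. Direct calculation gives
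$$G\Theta g(k)=q^{-2k-1}\nabla g(k)+q^{-k}(1-q^{-k})\nabla g(k-1)=q^{-1}\Theta Gg(k).$$
Thus $e^{tG}\Theta=\Theta e^{tG/q}$. The claim follows because $\Theta$ fixes the state $0$.

(d) The variable $X(T_r+tq^r)$ has the law of $r+X(t)$. Apply (b), using $ET_r/(tq^r)\le1/((q-1)t)$.

(e) Let $t=\theta q^{r+1}/(q-1)$. Then $P(X(t)<r)\le ET_r/t\le q^{-1/2}$ and $P(X(t)>r+1)\le t/q^{r+1}\le2q^{-1/2}$. Since the density of $\xi_r$ is at most $1$,
$$P(X(t)\le r)=P\big(\xi_r+T_r/q^r>\theta q/(q-1)\big)=e^{-\theta}+O(q^{-1/2}).\qquad∎$$

### Proof of Lemma 2

For a fixed input, call a relay *active* if it receives a nonzero symbol. This follows the distinguishability argument of [15]. An active relay sends independent uniform symbols, and an inactive relay sends zeros.

Let $\psi_r(a)$ be $\tau^a$ times the expected number of inputs $(x_1,\dots,x_r)$ that make exactly $a$ of the first $r$ relays active. Then $\gamma_r=\sum_a\tau^a\psi_r(a)$.

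If $a$ earlier relays are active, the next relay is inactive only when its own input is zero, and then with probability $\tau^a$. Summed over its $\tau^{-1}$ inputs, the inactive case has weight $\tau^a$ and the active case has weight $\tau^{-1}-\tau^a$. Therefore
$$\psi_{r+1}(a)=\tau^a\psi_r(a)+(1-\tau^a)\psi_r(a-1),\qquad\psi_0(a)=\mathbf 1\{a=0\}.$$
By induction, $\psi_r(a)=\prod_{i=0}^{a-1}(1-\tau^{r-i})$, which vanishes for $a>r$. For $1\le a\le r$ we have $0\le1-\psi_r(a)\le\tau^{r-a+1}/(1-\tau)$. Hence
$$0\le\frac1{1-\tau}-\gamma_r=\sum_{a\ge1}\tau^a(1-\psi_r(a))\le\frac{(r+1)\tau^{r+1}}{1-\tau}.$$
The lemma follows from $\tau\le1/2$. ∎

### Proof of Lemma 3

*Step 1: one relay.* Let $z_i$ be the symbols that relay $i$ receives from earlier relays. Then $y_i=B_i(z_i,x_i)$, where the $B_i$ are uniform matrices with $c$ rows, independent of each other and of $\omega$. Let $\mathcal H_i$ be generated by $\omega,B_1,\dots,B_i$. With $Q_0=\{0\}$, define
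$$w_i=\#\{x\in Q_{i-1}:z_i(x)=0\},\qquad s_i=\frac{(1-\tau)w_i}{q-1},\qquad\pi_i=s_iq^{-D_{i-1}}.$$
These are $\mathcal H_{i-1}$-measurable, and $Ew_i=\gamma_{i-1}$. Since $1\le w_i\le q^{D_{i-1}}$,
$$q^{-D_{i-1}-1}\le\pi_i\le\min\{1,\ 2w_iq^{-D_{i-1}-1}\}.\tag{7}$$

Condition on $\mathcal H_{i-1}$. The map $(x,x_i)\mapsto(z_i(x),x_i)$ sends $Q_{i-1}\oplus\mathbb F_q^c$ onto a space $U$ of size $q^{D_{i-1}+c}/w_i$. By rank–nullity, $D_i-D_{i-1}$ is the dimension of the left kernel of $B_i|_U$.

Let $Z$ count the lines in this kernel. Each of the $(q^c-1)/(q-1)$ lines of $\mathbb F_q^c$ lies in it with probability $1/|U|$, and these events are pairwise independent. So $EZ=\pi_i$ and $EZ(Z-1)\le\pi_i^2$. This has three consequences.

(i) Since $q^{D_i-D_{i-1}}=1+(q-1)Z$, the unconditional means satisfy $Eq^{D_i}=Eq^{D_{i-1}}+(1-\tau)\gamma_{i-1}$. By Lemma 2, $Eq^{D_i}\le i+1$.

(ii) The conditional probability that $D_i>D_{i-1}$ is at least $\pi_i-\pi_i^2/2\ge q^{-D_{i-1}-1}/2$.

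(iii) The increment is $0$ with conditional probability at least $1-\pi_i$, and $1$ with conditional probability at least $\pi_i-\pi_i^2$. The same bounds hold for a counter started at $D_{i-1}$ and run for time $s_i$. The two increments can therefore be coupled to differ with probability at most $\pi_i^2$.

*Step 2: the first relays.* We may assume that $m$ is large. Put $m_0=\lceil m^{9/10}\rceil$ and $\mathcal E=\{q^{D_{m_0}+1}\ge m^{4/5}\}$. By (ii), the expected number of steps taken from level $a$ is at most $2q^{a+1}$. The sum of these bounds over the levels with $q^{a+1}<m^{4/5}$ is at most $4m^{4/5}$.

Markov's inequality gives $P(\mathcal E^c)\le4m^{-1/10}$. Since $D_i$ is nondecreasing, it follows that $Eq^{-D_m-1}=O(m^{-1/10})$.

*Step 3: the clock.* Let $L\ge0$ be the largest integer with $q^{cL}\le m^{1/3}$. For $i>m_0$, let $\tilde w_i$ count those inputs in the definition of $w_i$ that vanish outside $x_{i-L},\dots,x_{i-1}$.

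On such inputs all relays before $i-L$ are inactive. Hence $E\tilde w_i=\gamma_L$, and $\tilde w_i$ depends only on coefficients chosen at relays $i-L,\dots,i-1$. In particular, $\tilde w_i$ and $\tilde w_{i'}$ are independent when $|i-i'|>L$. Also $\tilde w_i\le m^{1/3}$, so $E\tilde w_i^2\le2m^{1/3}$. It follows that $\sum_{i>m_0}\tilde w_i$ has variance $O(m^{4/3}\ln m)$.

We have $w_i\ge\tilde w_i$. By Lemma 2, both $E(w_i-\tilde w_i)$ and $1/(1-\tau)-E\tilde w_i$ are $O(m^{-1/3}\ln m)$. Therefore
$$E\Big|\sum_{i=m_0+1}^m\big((q-1)s_i-1\big)\Big|=O(m^{2/3}\ln m).\tag{8}$$

On $\mathcal E$, for $i>m_0$, (7) and the inequality $\min(1,a+b)^2\le2a^2+2b$ give
$$\pi_i^2\le8\tilde w_i^2m^{-8/5}+4(w_i-\tilde w_i)m^{-4/5}.$$
Hence
$$E\Big[\mathbf 1_{\mathcal E}\sum_{i=m_0+1}^m\pi_i^2\Big]=O(m^{-4/15}+m^{-2/15}\ln m)=O(m^{-1/10}).\tag{9}$$

*Step 4: the coupling.* Given $\mathcal H_{m_0}$, run a fresh counter $X$ until it reaches $D_{m_0}$, and call this time $T'$. By (i), $ET'\le m_0/(q-1)$.

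For $i=m_0+1,\dots,m$, draw $B_i$ together with the next stretch of $X$, of duration $s_i$. Give each its correct conditional law given everything drawn so far, and use the coupling in (iii) as long as the two processes agree. After step $m$, let $X$ run on independently.

Each duration is determined before its stretch is drawn. By the Markov property, $X$ is thus a counter conditionally on $\mathcal H_{m_0}$, and in particular it is independent of $\omega$.

Put $T=T'+\sum_{i>m_0}s_i$ and $t=m/(q-1)$. Step 2 and (9) give $P(D_m\ne X(T))=O(m^{-1/10})$. By (8),
$$E|T/t-1|\le2m_0/m+O(m^{-1/3}\ln m)=O(m^{-1/10}).$$
Lemma 1(b) now gives $P(D_m\ne X(t))=O(m^{-1/20})$. Since $X(t)$ has law $\mu_t$ given $\omega$, this bounds the expected conditional distance. ∎

### Proof of Lemma 4

Composing the source matrix with an element of $GL_K(\mathbb F_q)$ does not change its law. Given $\mathcal O$, the tuple $(N_1,\dots,N_n)$ is therefore the image of a fixed tuple under a uniform element of $GL_K(\mathbb F_q)$.

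(a) A given coordinate vanishes on $N_j$ with probability $(q^{K-Y_j}-1)/(q^K-1)\le q^{-Y_j}$.

(b) Put $N=N_j+N_{j'}$, and suppose first that $\dim N\le K/2$. The restrictions of the $K$ coordinates to $N$ are independent uniform forms, conditioned to span the dual of $N$. By (1), dropping this condition changes probabilities by at most $2^{-K/2}$.

A uniform form vanishes on $N_j$ or on $N_{j'}$ with probability $\rho=q^{-Y_j}+q^{-Y_{j'}}-q^{-\dim N}$. The claim follows from $(1-\rho)^K=e^{-K\rho}+O(1/K)$.

Now suppose that $\dim N>K/2$. If $j=j'$, both the probability and the exponential are within $K2^{-K/2}$ of $1$. If $j\ne j'$, we may assume that $Y_{j'}>K/4$. Replacing $j'$ by $j$ then changes each of them by at most $K2^{-K/4}$, which reduces the claim to the case $j=j'$. ∎

### Proof of Lemma 5

We have $\lambda=\theta q^{k-d}/(q-1)$, with $q^{-1/2}\le\theta\le q^{1/2}$. Apply Theorem 2 with its shortened product, and evaluate the factors by Lemma 1(e).

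- If $d\le k-2$, then $\lambda\ge\sqrt q$, so $P(S)=o(1)$.
- If $d=k-1$, then $e^{-\lambda}=p+o(1)$ and $\sigma_i=v_{ci}+o(1)$.
- If $d=k$, then $e^{-\lambda}=1-o(1)$ and $\sigma_i=v_{ci-1}+o(1)$.
- If $d>k$, then $P(S)$ exceeds its value at $d=k$ by at most $o(1)$, because each $\sigma_i$ is nondecreasing in $\lambda$. ∎
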